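\documentclass{article}
\usepackage[a4paper, margin=3cm, bottom=4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The entropy power conjecture holds for log-concave measures\\ at each order after a dimension-free time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy power, McKean, and Gaussian completely monotone conjectures are now known to be false, even for log-concave measures. We prove that for every log-concave measure with covariance at most $\sigma^2 I_D$, all three hold up to order $M$ at all times $t\ge C\sigma^2(M\log M)^2$, where $C$ is universal. The recently announced Kannan--Lov\'asz--Simonovits theorem lowers this time to $C\sigma^2M\log M$, which is optimal up to the logarithm. For strongly log-concave measures and for compactly supported measures we obtain the optimal, linear, dependence on $M$. The proof combines an expansion of the entropy over 2-connected graphs with stochastic localization.
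\end{abstract}
\vspace{1em}

We begin with the three conjectures, in the notation of \cite{Wan24}; see \cite{Led22} for their history. Given a probability measure $\mu_0$ on $\RR^D$, write $\mu_t$ for the law of $X_0+\sqrt t\,G$, where $X_0\sim\mu_0$ and $G\sim\mathcal N(0,I_D)$ are independent. With $H(\mu)=\int\mu\log\mu$ and $I(\mu)=\int\mu\,|\nabla\log\mu|^2$, set
\[
y(t)=-2H(\mu_t)/D,\qquad \dot y(t)=\frac{d}{dt}y(t)=I(\mu_t)/D,\qquad N(t)=e^{y(t)}.
\]
Assume that $\Cov(\mu_0)\preceq\sigma^2I_D$. Each conjecture asks for an inequality at every order $m\ge1$ and every time $t>0$.
\begin{itemize}
\item For the entropy power conjecture \cite{Tos15}, the inequality is
\begin{equation}\label{EP}\tag{EP}
(-1)^{m-1}N^{(m)}(t)\ge0.
\end{equation}
\item For the McKean conjecture \cite{McK66}, it is
\begin{equation}\label{McK}\tag{McK}
(-1)^{m-1}\dot y^{(m-1)}(t)\ge\frac{(m-1)!}{(\sigma^2+t)^m}.
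\end{equation}
\item For the Gaussian completely monotone conjecture \cite{CG15}, it is
\begin{equation}\label{GCM}\tag{GCM}
(-1)^{m-1}\dot y^{(m-1)}(t)\ge0.
\end{equation}
\end{itemize}
Wang \cite{Wan24} showed that \eqref{EP} for all $m\le M$ implies \eqref{McK}, and hence \eqref{GCM}, for all $m\le M$. His argument applies to each time $t$ separately. The inequality \eqref{EP} always holds for $m\le2$ \cite{Cos85}. For log-concave $\mu_0$, the literature gives \eqref{EP} for $m\le3$ \cite{Tos15}, \eqref{McK} for $m\le5$ and $D=1$ \cite{ZAG18}, and \eqref{GCM} for $m\le5$ \cite{Wan25}. In the other direction, Gu and Sellke \cite{GS26} found a finitely supported measure on $\RR$ that violates \eqref{GCM} at order $5$, and deduced that log-concave counterexamples exist at some higher order. Explicit ones are given in \cite{ZFGW26}.

This leaves the question of what survives of the conjectures at high order. We show that for log-concave measures, every order becomes true after a time that depends only on the order and on $\sigma^2$. Throughout, $c,C>0$ are universal constants that may change from line to line. We prove \eqref{EP} in the stronger form
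\begin{equation}\label{strong}
(-1)^{m-1}N^{(m)}(t)\ \ge\ \frac{m!}{4}\,\dot y(t)^{m-2}\,\big(-N''(t)\big)\ \ge\ 0\qquad(m\ge2).
\end{equation}

\begin{theorem}\label{thm:lc}
Let $\mu_0$ be a log-concave probability density on $\RR^D$ with $\Cov(\mu_0)\preceq\sigma^2I_D$, and let $M\ge2$.
\begin{enumerate}
\item[(a)] If $t\ge C\sigma^2(M\log M)^2$, then \eqref{strong} holds for $2\le m\le M$, and \eqref{EP}, \eqref{McK} and \eqref{GCM} hold for all $m\le M$.
\item[(b)] Granting the Kannan--Lov\'asz--Simonovits (KLS) theorem, the same is true for $t\ge C\sigma^2M\log M$.
\end{enumerate}
\end{theorem}

The KLS theorem says that a log-concave measure $\nu$ has Poincar\'e constant at most $C\|\Cov(\nu)\|_{\mathrm{op}}$ \cite{BKL26,BK26}. Its proofs are recent preprints, and we use it only in part (b).

Call a density $e^{-W}$ \emph{$s$-strongly log-concave} if $W-s|x|^2/2$ is convex.

\begin{theorem}\label{thm:R}
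Let $\mu_0$ be a probability measure on $\RR^D$ that is $R^{-2}$-strongly log-concave or is supported in a ball of radius $R$. Then the conclusions of Theorem~\ref{thm:lc}(a) hold for all $t\ge3\cdot10^6R^2M$.
\end{theorem}

\begin{proposition}\label{prop:sharp}
There are a strongly log-concave measure and a finitely supported measure on $\RR$, and a constant $c>0$, such that for both measures \eqref{GCM} fails at order $m$ and time $t=cm$, for all large $m$.
\end{proposition}

At these times \eqref{McK} fails too, and by \cite{Wan24} so does \eqref{EP} at some order at most $m$. Thus, for each of the three conjectures, Theorem~\ref{thm:R} is optimal up to the constant, and Theorem~\ref{thm:lc}(b) is optimal up to a factor $C\log M$. We do not know whether the logarithm is necessary. A bound on the covariance alone does not suffice, even at order $3$ (Remark~\ref{rk}).

The difficulty lies in uniformity. For one fixed measure, large times can be studied through the expansion at low signal-to-noise ratio \cite{GWSV11}. But \eqref{EP} is an equality for isotropic Gaussians when $m\ge2$, and the first non-zero term of that expansion can be arbitrarily small and of arbitrarily high order. Every error must therefore be bounded \emph{relative} to the deviation of $\mu_t$ from a Gaussian, with no loss in $D$. We expand the entropy over 2-connected multigraphs. The graphs with two vertices contribute squares, and we show that these squares dominate everything else.

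Several ingredients have precedents. The recursion behind the expansion is Ledoux's \cite{Led16}. Mansanarez \cite{Man25} related its monomials to degree sequences of non-separable graphs, and Nguyen \cite{Ngu23} derived a multigraph formula in terms of conditional moments by the replica method. Appell polynomials, which we use in Lemma~\ref{lm:cum}, are also a tool in \cite{BK26}. Lemma~\ref{lm:tail} is a relative version of Guan's eigenvalue bound \cite{Gua24} (see also \cite{Gua25,KL25}). It uses his estimate on third moments and his idea of test functions that are exponential and then quadratic.

Let us fix some notation. For a symmetric tensor $T$ of order $k\ge2$, let $|T|$ be its Euclidean norm. Let $\|T\|$ be the largest of its operator norms as a map $(\RR^D)^{\otimes p}\to(\RR^D)^{\otimes(k-p)}$, for $1\le p\le k-1$. Then $|T(e,\cdot)|\le\|T\|$ for unit vectors $e$, and so $|T|\le\sqrt D\,\|T\|$.

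Write $\mu_t=e^{-V}$ and $s=1/t$, and let $\EE$ denote integration against $\mu_t$. Let $\kappa_k(x)$ be the $k$-th cumulant tensor of the \emph{posterior}, that is, of the law of $X_0$ given $X_0+\sqrt t\,G=x$. The posterior is proportional to $e^{sx\cdot x'-s|x'|^2/2}\mu_0(dx')$, so
\begin{equation}\label{post}
\nabla^2V=sI_D-s^2\kappa_2,\qquad\nabla^kV=-s^k\kappa_k\quad(k\ge3).
\end{equation}
Put $A=\kappa_2$, $\alpha=\EE\tr A/D$, and $a=\dot y(t)=\EE\Delta V/D=s-s^2\alpha$. We measure the deviation from a Gaussian by the normalized derivatives of $V-a|x|^2/2$:
\begin{equation}\label{U}
U_2=-\frac{s^2}{2a}(A-\alpha I_D),\qquad U_k=-\Big(\frac{s^2}{a}\Big)^{k/2}\frac{\kappa_k}{k!}\quad(k\ge3),\qquad b_k=\big(\EE|U_k|^2\big)^{1/2}.
\end{equation}
Note that $\EE\tr U_2=0$. Finally, for $m\ge2$ let
\[
\rho=\frac1{300\sqrt m},\qquad\eta=(\rho^2/2)^m.
\]
We say that $\mu_t$ \emph{splits at order $m$} if, for each $2\le k\le m$, there are symmetric tensor fields with $U_k=U_k'+U_k''$ and
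\begin{equation}\label{split}
\sup_x\|U_k\|\le2^{k/2},\qquad\sup_x\|U_k'\|\le\rho^k,\qquad\EE|U_k''|^2\le2^k\eta^2b_2^2.
\end{equation}

\begin{proof}[Proof of Theorems \ref{thm:lc} and \ref{thm:R}]
Since $N'\ge0$, by \cite{Wan24} it suffices to prove \eqref{strong} for $2\le m\le M$. By Lemma~\ref{lm:crit} below, it suffices in turn to show that $\mu_t$ splits at order $m$. Observe that $s\le s^2/a\le2s$ as soon as $s\alpha\le1/2$. We use two classical facts \cite{BL76}: an $s$-strongly log-concave measure has Poincar\'e constant at most $1/s$, and its marginals are $s$-strongly log-concave.

In the setting of Theorem~\ref{thm:R}, every posterior is $R^{-2}$-strongly log-concave or is supported in a ball of radius $R$. Lemma~\ref{lm:cum} below gives $\|\kappa_k\|\le(k-1)!\,P^{k/2}$ with $P=16R^2$. In particular, $\alpha$ and the eigenvalues of $A$ lie in $[0,P]$. The assumption on $t$ gives $2sP\le\rho^2$. Hence $\|U_k\|\le(2sP)^{k/2}\le\rho^k$, and we may take $U_k''=0$.

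For Theorem~\ref{thm:lc}, rescale so that $\sigma=1$. Then $\alpha\le1$, and we may assume $s\le1/2$. Every $s$-strongly log-concave measure $\nu$ with $\Cov(\nu)\preceq\lambda I$, in any dimension, has Poincar\'e constant at most
\begin{equation}\label{poinc}
P_s(\lambda)=\min\big(1/s,\ \psi\lambda^\omega s^{\omega-1}\big).
\end{equation}
Here $\omega=1/2$ and $\psi=1$, by Klartag's improved Lichnerowicz inequality \cite{Kla23}. The KLS theorem allows $\omega=1$ with a universal $\psi\ge1$. We treat the two cases together, and assume that $t^\omega\ge Cm\log m$ with $C$ large.

Every posterior is $s$-strongly log-concave, so Lemma~\ref{lm:cum} gives $\|U_k\|\le2^{k/2}/k$. Let $\Pi(x)$ be the projection onto the eigenspaces of $A(x)$ with eigenvalue at most $4$, and let $\mathsf n(x)$ be the number of the other eigenvalues. Set $U_k'=\Pi^{\otimes k}U_k$. The tensor $\Pi^{\otimes k}\kappa_k$ is a cumulant of the marginal of the posterior on the range of $\Pi$. By \eqref{poinc}, this marginal has Poincar\'e constant at most $P=4\psi s^{\omega-1}$. Also $\|\Pi(A-\alpha I_D)\Pi\|\le4\le P$. So Lemma~\ref{lm:cum} gives
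\[
\|U_k'\|\le(2sP)^{k/2}=(8\psi s^\omega)^{k/2}\le\rho^k.
\]
In an eigenbasis of $A$, the tensor $U_k''$ consists of the entries of $U_k$ with at least one index outside the range of $\Pi$. Thus $|U_k''|^2\le k\,\mathsf n\,\|U_k\|^2\le2^k\mathsf n$. By Lemma~\ref{lm:tail} below and \eqref{U},
\[
\EE\,\mathsf n\le Ce^{-ct^\omega}\,\EE|A-\alpha I_D|^2\le4Ct^2e^{-ct^\omega}b_2^2\le(180000\,m)^{-2m}b_2^2=\eta^2b_2^2.
\]
This proves \eqref{split}.
\end{proof}

\begin{lemma}\label{lm:cum}
Let $\nu$ be a probability measure on $\RR^D$ that satisfies the Poincar\'e inequality $\Var_\nu f\le P\int|\nabla f|^2d\nu$, or is supported in a ball of radius $R=\sqrt P/4$. Then its cumulants satisfy $\|\kappa_k\|\le(k-1)!\,P^{k/2}$ for all $k\ge2$.
\end{lemma}

\begin{proof}
In both cases the log-Laplace transform $\Lambda$ of $\nu$ is finite near $0$. Define the Appell polynomials $\Psi_p$, with values in symmetric tensors, by
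\[
e^{\xi\cdot x-\Lambda(\xi)}=\sum_{p\ge0}\langle\Psi_p(x),\xi^{\otimes p}\rangle.
\]
Then $\Psi_0=1$, and $\int\Psi_p\,d\nu=0$ for $p\ge1$. We claim that $\int\langle\Psi_p,T\rangle^2d\nu\le P^p|T|^2$ for symmetric $T$. In the first case this follows by induction, since $\partial_i\langle\Psi_p,T\rangle=\langle\Psi_{p-1},T(e_i,\cdot)\rangle$. In the second case, center the ball at $0$. For $|x|\le R$, the series $\sum_p|\Psi_p(x)|z^p$ is dominated coefficientwise by $e^{Rz}/(2-e^{Rz})$. This function is less than $2$ at $z=1/(4R)$, so $|\Psi_p(x)|\le(4R)^p$, and the claim follows.

Hence $K_{pq}=\int\Psi_p\otimes\Psi_q\,d\nu$ has operator norm at most $P^{(p+q)/2}$ from $(\RR^D)^{\otimes q}$ to $(\RR^D)^{\otimes p}$. Now
\[
\Lambda(\xi+\zeta)-\Lambda(\xi)-\Lambda(\zeta)=\log\Big(1+\sum_{p,q\ge1}\langle\xi^{\otimes p},K_{pq}\zeta^{\otimes q}\rangle\Big).
\]
For $p,q\ge1$, the part of bidegree $(p,q)$ on the left is $\langle\kappa_{p+q},\xi^{\otimes p}\otimes\zeta^{\otimes q}\rangle/(p!\,q!)$. Expand the logarithm on the right. Operator norms are multiplicative under tensor products, and symmetrizing the input and the output does not increase them. So the operator $\kappa_{p+q}/(p!\,q!)$ has norm at most $P^{(p+q)/2}$ times the coefficient of $z_1^pz_2^q$ in
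\[
-\log\Big(1-\frac{z_1z_2}{(1-z_1)(1-z_2)}\Big)=-\log(1-z_1-z_2)+\log(1-z_1)+\log(1-z_2).
\]
That coefficient is $(p+q-1)!/(p!\,q!)$.
\end{proof}

\begin{lemma}\label{lm:tail}
Let $\mu_0$ be a log-concave density with $\Cov(\mu_0)\preceq I_D$, and let $\omega$ be as in \eqref{poinc}. For $s\le c$, the number $\mathsf n$ of eigenvalues of $A$ larger than $4$ satisfies
\[
\EE\,\mathsf n\le C\exp(-cs^{-\omega})\,\EE|A-\alpha I_D|^2.
\]
\end{lemma}

\begin{proof}
Couple the different values of $s$ by conditioning $X_0$ on $sX_0+B_s$, where $B$ is an independent Brownian motion. This is Eldan's stochastic localization \cite{Eld13,Kla23}. The posterior covariance satisfies $A_0\preceq I_D$, $A_s\preceq I_D/s$, and
\[
dA_s=\sum_k\kappa_3(e_k,\cdot,\cdot)\,d\widetilde B_s^k-A_s^2\,ds
\]
for another Brownian motion $\widetilde B$. Both $A_s$ and $\kappa_3$ are bounded when $s$ stays away from $0$. They are bounded in every $L^p$, $p<\infty$, uniformly in $s\ge0$, because $X_0$ has all moments. Put
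\[
F(s)=\EE|A_s-\alpha_sI_D|^2,\qquad J(s)=\int_0^s\EE|\kappa_3|^2.
\]

\emph{Step 1: a test function.} Fix $\tau\ge1$. For $s\le1/9$, define $f=f_s$ by $f=0$ on $(-\infty,1]$ and
\[
f''(\lambda)=e^{\tau(\min(\lambda,3)-2)}\,\min\big((\lambda-1)_+,\,s^{-1/2}\big)^{96}.
\]
Then $f''$ is continuous and non-decreasing, $f''(2)=1$, and $\partial_sf''\le0$. We use the formula $f(\lambda)=\int_1^\lambda(\lambda-x)f''(x)\,dx$. For $\lambda\ge2$ we have $f''\ge cf''(\lambda)$ on $[\lambda-\lambda/(4\tau),\lambda]$, and for $\lambda\ge4$ the same holds on $[3\lambda/4,\lambda]$. Therefore
\begin{equation}\label{fbounds}
\lambda^2f''(\lambda)\le C\tau^2f(\lambda)\quad(\lambda\ge2),\qquad\lambda^2f''(\lambda)\le Cf(\lambda)\quad(\lambda\ge4).
\end{equation}
For $\lambda\ge4s^{-1/2}$ we have $f''=e^\tau s^{-48}$ on $[\lambda/2,\lambda]$, so
\[
-\partial_sf(\lambda)\ge\frac{48}{s}\cdot\frac{\lambda^2}{8}f''(\lambda)\ge6\lambda^2P_s(\lambda)f''(\lambda).
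\]
Treating the ranges $(2,4]$, $(4,4s^{-1/2}]$ and $(4s^{-1/2},\infty)$ separately, we get, for all $\lambda\ge0$,
\begin{equation}\label{lyap}
\partial_sf(\lambda)+6\lambda^2P_s(\lambda)f''(\lambda)\mathbf 1_{\lambda>2}\le C\big(\tau^2s^{\omega-1}+s^{\omega/2-1}\big)f(\lambda).
\end{equation}

\emph{Step 2: a bound in terms of $J$.} Let $\lambda_i$ be the eigenvalues of $A_s$, and let $\kappa_{ijk}$ be the entries of $\kappa_3$ in an eigenbasis. We first recall Guan's estimate
\begin{equation}\label{guan}
\sum_{j,k:\ \lambda_j,\lambda_k\le\lambda_i}\kappa_{ijk}^2\le4\lambda_i^2P_s(\lambda_i).
\end{equation}
To prove it, let $Y$ be a centered sample of the posterior, projected onto the eigenspaces with eigenvalue at most $\lambda_i$. Let $T$ be the matrix $(\kappa_{ijk})_{j,k}$ on that subspace. By the Cauchy--Schwarz and Poincar\'e inequalities,
\[
|T|^4=\Cov\big(Y_i,\langle TY,Y\rangle\big)^2\le\lambda_i\cdot4P_s(\lambda_i)\lambda_i|T|^2,
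\]
which is \eqref{guan}.

Let $\Phi_\tau(s)=\EE\tr f_s(A_s)$. By It\^o's formula, and since $f'\ge0$,
\[
\Phi_\tau'\le\EE\sum_i\partial_sf(\lambda_i)+\frac12\EE\sum_{i,j,k}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\kappa_{ijk}^2,
\]
where the quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$. The quotient is at most $f''(\max(\lambda_i,\lambda_j,\lambda_k))$. The triples whose maximum is at most $2$ contribute at most $J'/2$. By symmetry and \eqref{guan}, the others contribute at most $6\,\EE\sum_{\lambda_i>2}\lambda_i^2P_s(\lambda_i)f''(\lambda_i)$. So \eqref{lyap} gives
\[
\Phi_\tau'\le J'/2+C\big(\tau^2s^{\omega-1}+s^{\omega/2-1}\big)\Phi_\tau.
\]
Moreover $\Phi_\tau(s)\le e^\tau\,\EE\tr(A_s-I_D)_+^{98}\to0$ as $s\to0$. By Gronwall's lemma,
\begin{equation}\label{gron}
\Phi_\tau(s)\le C\exp(C\tau^2s^\omega)\,J(s).
\end{equation}
Since $f\ge e^\tau/2$ on $[4,\infty)$, we have $\EE\,\mathsf n\le2e^{-\tau}\Phi_\tau(s)$. For small $s$ we may choose $\tau=s^{-\omega}/(2C)$ in \eqref{gron}, and we obtain $\EE\,\mathsf n\le C\exp(-cs^{-\omega})J(s)$.

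\emph{Step 3: comparison of $J$ with $F$.} We have $F=\EE\tr A^2-D\alpha^2$ and $\EE\tr(A-\alpha I_D)=0$. So It\^o's formula gives
\[
F'=J'-2\,\EE\sum_i\lambda_i^2(\lambda_i-\alpha)=J'-2\,\EE\sum_i(\lambda_i-\alpha)^2(\lambda_i+\alpha).
\]
Since $0\le\alpha\le1$, the eigenvalues at most $2$ contribute at most $3F$ to the last expectation. For $2<\lambda\le1/s$ and $\tau=1$ we have $f''(\lambda)\ge\lambda/2$, so $(\lambda-\alpha)^2(\lambda+\alpha)\le\lambda^3\le Cf(\lambda)$ by \eqref{fbounds}. With \eqref{gron} for $\tau=1$, this gives
\[
J'-C(F+J)\le F'\le J'.
\]
The upper bound yields $F\le F(0)+J$. The lower bound then yields $F(s)\ge(1-Cs)(F(0)+J(s))$, which is at least $J(s)/2$ for $s\le c$.
\end{proof}

The remaining lemmas show that splitting implies \eqref{strong}. In them, $\mu_0$ is log-concave or compactly supported. By \eqref{post} and Lemma~\ref{lm:cum}, each $\nabla^kV$ with $k\ge2$ is then bounded, locally uniformly in $t>0$. Since $\mu_t$ has exponential tails, this justifies the differentiations and integrations by parts below.

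A \emph{block} is a connected multigraph with at least one edge, no loop and no cut vertex. Let $\BB(n,v)$ be the set of blocks with vertices labelled $1,\dots,v$ and edges labelled $1,\dots,n$. If $n\ge2$, their degrees satisfy $2\le d_i\le n$. Given symmetric tensors $T_i$ of order $d_i$, let $\Gamma(T_1,\dots,T_v)$ be the number obtained by placing $T_i$ at vertex $i$ of $\Gamma$ and contracting indices along the edges.

We use Crapo's invariant $\beta$ of connected multigraphs \cite{Cra67}. It is positive on blocks and zero otherwise. It equals $1$ on a single edge and $(v-2)!$ on the complete graph $K_v$. It satisfies
\begin{equation}\label{dc}
\beta(\Gamma)=\beta(\Gamma\setminus e)+\beta(\Gamma/e)\qquad\text{if $e$ is neither a loop nor a bridge.}
\end{equation}
It is unchanged by doubling an edge, and by subdividing an edge of a block with at least two edges. By \eqref{dc}, adding an edge to a block cannot decrease $\beta$, so $\beta\le(v-2)!$ on $\BB(n,v)$.

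\begin{lemma}\label{lm:exp}
For $n\ge2$, define
\begin{align*}
g_n&=\sum_{v\ge2}\frac1{n!\,v!}\sum_{\Gamma\in\BB(n,v)}\beta(\Gamma)\Big(\prod_{i=1}^vd_i!\Big)\,\EE\,\Gamma(U_{d_1},\dots,U_{d_v}),\\
c_n&=\sum_{k\ge1}\frac{(-2/D)^{k-1}}{k!}\sum_{\substack{n_1+\dots+n_k=n\\ n_i\ge2}}g_{n_1}\cdots g_{n_k}.
\end{align*}
Then for all $m\ge2$,
\begin{equation}\label{Nm}
(-1)^{m-1}N^{(m)}(t)=\frac{2\,m!\,a^mN(t)}{D}\sum_{n=2}^m\binom{m-2}{n-2}c_n.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Gamma[V]=\Gamma(\nabla^{d_1}V,\dots,\nabla^{d_v}V)$. We first show by induction on $n\ge1$ that
\begin{equation}\label{Hn}
(-1)^n\frac{d^n}{dt^n}H(\mu_t)=\sum_{v\ge2}\frac1{v!}\sum_{\Gamma\in\BB(n,v)}\beta(\Gamma)\,\EE\,\Gamma[V].
\end{equation}
The case $n=1$ is de Bruijn's identity. Let $\LL=-\partial_t+\frac12\Delta-\nabla V\cdot\nabla$. Integration by parts gives $-\frac d{dt}\EE\phi=\EE\LL\phi$. Since $\partial_tV=\frac12\Delta V-\frac12|\nabla V|^2$, we have
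\[
\LL(\phi_1\phi_2)=\phi_1\LL\phi_2+\phi_2\LL\phi_1+\nabla\phi_1\cdot\nabla\phi_2,\qquad
\LL\,\partial_SV=\frac12\sum_{(S',S'')}\nabla\partial_{S'}V\cdot\nabla\partial_{S''}V.
\]
Here $S$ is a non-empty list of indices, and the sum is over its ordered partitions into two non-empty sublists. So $\LL\,\Gamma[V]$ is a sum of terms $\Gamma'[V]$, where $\Gamma'$ has one new edge $e$, labelled $n+1$, and arises in one of two ways:
\begin{enumerate}
\item[(i)] the edge $e$ joins two distinct vertices of $\Gamma$, with weight $1$;
\item[(ii)] a non-empty proper subset of the edges at a vertex $i$ is moved to a new vertex $v+1$, and $e$ joins $i$ to $v+1$, with weight $1/2$.
\end{enumerate}
Both operations produce blocks. This is clear for (i). In (ii), deleting one end of $e$ leaves the other end attached to the connected graph $\Gamma-i$. Deleting any other vertex $j$ leaves a graph that contracts to the connected graph $\Gamma-j$.

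Conversely, let $\Gamma'\in\BB(n+1,v')$. Its last edge $e$ is not a bridge, and both ends of $e$ have degree at least $2$. Operation (i) gives $\Gamma'$ the coefficient $\beta(\Gamma'\setminus e)/v'!$. Operation (ii) gives it the coefficient $\beta(\Gamma'/e)/(2(v'-1)!)$ if $v'$ is an end of $e$, and $0$ otherwise. As $\Gamma'[V]$ does not depend on the vertex labels, we may average over them, which turns the latter coefficient into $\beta(\Gamma'/e)/v'!$. Now \eqref{dc} completes the induction.

Fix $t$, and hence $a$. By \eqref{Hn}, the formal Taylor series of $H(\mu_{t-z/a})-H(\mu_t)$ in $z$ is a sum over isomorphism classes of blocks. A block with $n$ edges has weight $z^n\beta(\Gamma)/|\mathrm{Aut}\,\Gamma|$, where automorphisms act on vertices and edges, and a vertex of degree $d$ carries $a^{-d/2}\nabla^dV$. This tensor equals $d!\,U_d$ if $d\ge3$, and $I_D+2!\,U_2$ if $d=2$. The single edge contributes $Dz/2$. In every other block, expand the sum at each vertex of degree $2$, and call a vertex \emph{trivial} if it receives $I_D$.

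A block with at most one non-trivial vertex is a cycle. The $n$-cycle with only trivial vertices contributes $Dz^n/(2n)$. Cycles with one non-trivial vertex contribute $0$, because $\EE\tr U_2=0$. In every other term, suppressing the trivial vertices leaves a block $\Gamma_0$ with at least two edges and the same $\beta$. The term is recovered by giving a length $\ell\ge1$ to each edge of $\Gamma_0$, and its automorphism group is the stabilizer of these lengths in $\mathrm{Aut}\,\Gamma_0$. By the orbit--stabilizer formula, summing over the lengths replaces $z$ by $w=z/(1-z)$ on each edge of $\Gamma_0$. Thus, as formal power series,
\[
H(\mu_{t-z/a})=H(\mu_t)-\frac D2\log(1-z)+\sum_{n\ge2}g_nw^n.
\]
Exponentiating, we get
\[
N(t-z/a)=N(t)(1-z)\Big(1-\frac2D\sum_{n\ge2}c_nw^n\Big).
\]
The coefficient of $z^m$ in $(1-z)w^n$ is $\binom{m-2}{n-2}$, which gives \eqref{Nm}.
\end{proof}

The absence of cut vertices is what makes the estimates independent of the dimension.

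\begin{lemma}\label{lm:block}
\begin{enumerate}
\item[(a)] For any block $\Gamma$ and any two distinct vertices $p,q$,
\[
|\Gamma(T_1,\dots,T_v)|\le|T_p|\,|T_q|\prod_{i\ne p,q}\|T_i\|.
\]
\item[(b)] For $2\le j,l\le n$ and $r=2n-j-l$,
\[
\sum_{v\ge3}\ \sum_{\substack{\Gamma\in\BB(n,v)\\ d_1=j,\ d_2=l}}\ \prod_{i=1}^vd_i!\ \le\ (n!)^2\,8^r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vertices can be ordered, starting at $p$ and ending at $q$, so that every other vertex has both an earlier and a later neighbor. This is the $st$-numbering theorem \cite{LEC67}, applied to $\Gamma$ with an edge $pq$ added. Start from $T_p$ and contract the tensors in this order. Each intermediate step applies $T_i\otimes\mathrm{Id}$, where $T_i$ is viewed as an operator from its backward edges to its forward edges. Both sets of edges are non-empty, so the step multiplies the Euclidean norm by at most $\|T_i\|$. The last step is an inner product with $T_q$.

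(b) There are at most $2^r$ sequences $(d_3,\dots,d_v)$, of any length, with sum $r$. Fix one, and give each vertex $i$ a set of $d_i$ numbered half-edges. The sum of $\prod d_i!$ over loopless labelled multigraphs with these degrees is $n!$ times the number of loopless perfect matchings of the half-edges.

Suppose a matching has $p$ pairs between vertex $1$ and $\{3,\dots,v\}$, $q$ pairs between vertex $2$ and $\{3,\dots,v\}$, and $h$ pairs inside $\{3,\dots,v\}$. Then $p+q+2h=r$, there are $k=j-p=l-q$ pairs between $1$ and $2$, and $k+p+q+h=n$. The number of such matchings is at most
\[
\binom jp\binom lq\,k!\,\frac{r!}{2^hh!}\le\frac{(k+p)!\,(k+q)!}{k!}\cdot\frac{r!}{p!\,q!\,h!}\le n!\,\frac{r!}{p!\,q!\,h!\,h!},
\]
because $(k+p)!\,(k+q)!/k!\le(k+p+q)!\le n!/h!$. By the multinomial theorem, the sum over $p,q,h$ is at most $n!\,4^r$.
\end{proof}

\begin{lemma}\label{lm:crit}
If $\mu_0$ is log-concave or compactly supported, and $\mu_t$ splits at order $m$, then \eqref{strong} holds.
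\end{lemma}

\begin{proof}
\emph{Step 1: one coefficient.} Let $2\le n\le m$. The unique block with two vertices contributes $n!\,b_n^2/2$ to $g_n$. Take $\Gamma\in\BB(n,v)$ with $v\ge3$, and put $j=d_1$, $l=d_2$ and $r=2n-j-l$. Replace $U$ by $U'$ at the vertices $3,\dots,v$, one at a time. We bound the final term by Lemma~\ref{lm:block}(a) with $\{p,q\}=\{1,2\}$. Each of the $v-2$ differences has $U''$ at one vertex $i$, and we bound it with $\{p,q\}=\{1,i\}$. By \eqref{split} and the Cauchy--Schwarz inequality,
\[
|\EE\,\Gamma(U_{d_1},\dots,U_{d_v})|\le\rho^rb_jb_l+(v-2)\,2^n\eta\,b_2b_j\le(v-2)\big(\rho^rb_jb_l+\rho^{2n}b_2b_j\big).
\]
Also $(v-2)\beta(\Gamma)/v!\le(v-2)/(v(v-1))\le1/6$. So Lemma~\ref{lm:block}(b) gives
\begin{equation}\label{gn}
\Big|g_n-\frac{n!}2b_n^2\Big|\le\frac{n!}6\sum_{\substack{2\le j,l\le n\\(j,l)\ne(n,n)}}\Big((8\rho)^{2n-j-l}b_jb_l+(8\rho)^{2n}b_2b_j\Big).
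\end{equation}

\emph{Step 2: the sum of the $g_n$.} Put
\[
W_n=n!\binom{m-2}{n-2},\qquad x_n=\sqrt{W_n}\,b_n,\qquad Q=\sum_{n=2}^mx_n^2,\qquad\varepsilon=\frac1{20}.
\]
We have $W_{n+1}/W_n=(n+1)(m-n)/(n-1)\le3m$ and $8\rho\sqrt{3m}\le\varepsilon$. Hence, for $2\le j,l\le n$,
\[
W_n(8\rho)^{2n-j-l}b_jb_l\le\varepsilon^{(n-j)+(n-l)}x_jx_l,\qquad W_n(8\rho)^{2n}b_2b_j\le\varepsilon^{2n}x_2x_j\le\varepsilon^{2n}Q.
\]
For fixed values of $n-j$ and $n-l$, the sum over $n$ of $x_jx_l$ is at most $Q$. Therefore
\[
\sum_{n=2}^m\binom{m-2}{n-2}\Big|g_n-\frac{n!}2b_n^2\Big|\le\frac Q6\Big(\frac1{(1-\varepsilon)^2}-1+\sum_{n\ge2}n^2\varepsilon^{2n}\Big)\le\frac Q{50}.
\]
It follows that
\begin{equation}\label{lin}
\sum_{n=2}^m\binom{m-2}{n-2}g_n\ge0.48\,Q,\qquad\sum_{n=2}^m\binom{m-2}{n-2}|g_n|\le Q.
\end{equation}

\emph{Step 3: from $g_n$ to $c_n$.} By \eqref{split}, $b_2\le2\sqrt D$, and so $b_k\le\sqrt D\rho^k+2^{k/2}\eta b_2\le2\sqrt D\rho^k$ for $2\le k\le m$. Then \eqref{gn} gives $|g_n|/n!\le2Dn^2(8\rho)^{2n}$, so that
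\[
\delta:=\frac2D\sum_{n=2}^m\frac{m^n}{n!}|g_n|\le4\sum_{n\ge2}n^2\varepsilon^{2n}\le\frac1{100}.
\]
If $n=n_1+\dots+n_k\le m$ with all $n_i\ge2$, then
\[
\binom{m-2}{n-2}\le\binom{m-2}{n_1-2}\prod_{i=2}^k\binom{m-2}{n_i}\le\binom{m-2}{n_1-2}\prod_{i=2}^k\frac{m^{n_i}}{n_i!}.
\]
With \eqref{lin}, this gives $\sum_n\binom{m-2}{n-2}|c_n-g_n|\le Q\sum_{k\ge2}\delta^{k-1}/k!\le Q/100$. Hence
\[
\sum_{n=2}^m\binom{m-2}{n-2}c_n\ge\frac Q4\ge\frac{b_2^2}2.
\]
By \eqref{Nm}, $(-1)^{m-1}N^{(m)}\ge m!\,a^mNb_2^2/D$. Since $c_2=b_2^2$, the case $m=2$ of \eqref{Nm} reads $-N''=4a^2Nb_2^2/D$. These two relations give \eqref{strong}.
\end{proof}

It remains to prove the lower bound. We make the analyticity argument of \cite{GS26} quantitative by means of Post--Widder inversion \cite{Wid41}.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By \cite[Theorem 1 and Proposition 1]{GS26}, there is a finitely supported $\mu_0$ on $\RR$ for which \eqref{GCM} fails at order $5$ at some time. Say its support lies in $[-R,R]$, and let $Z(\theta,s)=\int e^{\theta x-sx^2/2}\mu_0(dx)$. We have $\dot y(t)=1/t-\alpha/t^2$, where
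\[
\alpha=\sqrt{\frac t{2\pi}}\int_\RR\Big(\partial_\theta^2Z-\frac{(\partial_\theta Z)^2}{Z}\Big)(\theta,1/t)\,e^{-t\theta^2/2}\,d\theta.
\]
Let $\theta$ be real, and let $s$ be complex with $\operatorname{Re}s\ge0$ and $|\operatorname{Im}s|\le2/R^2$. Then $\operatorname{Re}Z(\theta,s)\ge\cos(1)\,Z(\theta,\operatorname{Re}s)$, so the bracket has modulus at most $3R^2e^{R|\theta|}$. Hence $\alpha$ extends holomorphically in $t$ to a neighborhood of $(0,\infty)\cup\{\operatorname{Re}t\ge R^2\}$, and $\alpha/t^2=O(|t|^{-3/2})$ on this half-plane. By Laplace inversion,
\[
\dot y(t)=\int_0^\infty e^{-tx}\varphi(x)\,dx\qquad(t>R^2),
\]
where $\varphi$ is real and continuous, and $\varphi(x)=O(e^{R^2x})$.

Suppose that $\varphi\ge0$. A finite abscissa of convergence of the Laplace transform of a non-negative function is a singular point \cite[Chapter II]{Wid41}. So the representation would hold for all $t>0$, and \eqref{GCM} would hold at all orders and times. This contradicts the choice of $\mu_0$. Hence $\varphi(x_0)<0$ for some $x_0>0$.

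Fix $T\ge0$ and let $t=T+m/x_0$. For large $m$,
\[
\frac{(-1)^{m-1}t^m}{(m-1)!}\,\dot y^{(m-1)}(t)=\int_0^\infty\varphi(x)\,\frac{t^mx^{m-1}e^{-tx}}{(m-1)!}\,dx.
\]
As $m\to\infty$, these Gamma distributions concentrate at $x_0$, and the integral of $e^{2R^2x}$ against them stays bounded. So the right side tends to $\varphi(x_0)<0$. Thus the flow started from $\mu_T$ violates \eqref{GCM} at order $m$ and time $m/x_0$, for all large $m$. The choice $T=0$ gives the finitely supported example. The choice $T=2R^2$ gives the strongly log-concave one, since $V''\ge1/T-R^2/T^2=1/(4R^2)$ by \eqref{post}.
\end{proof}

\begin{remark}\label{rk}
No waiting time of the form $T\sigma^2$ works for all measures, even for \eqref{EP} with $m=3$ and $D=1$. Fix $T>0$, and let $X_0$ be a Bernoulli variable with parameter $p\to0$ and entropy $h(p)$. Its variance is at most $p$. Put
\[
\phi(t)=\frac{N(t)}{2\pi e}-t=t\big(e^{2i(t)}-1\big),
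\]
where $i(t)$ is the mutual information between $X_0$ and $X_0+\sqrt t\,G$. Then $0\le\phi\le p$, since Gaussians maximize entropy at given variance. Let $t_0=Tp$. By Fano's inequality, $h(p)-i(t)$ is smaller than any power of $p$, uniformly for $t\le4t_0$. By finite differences, $\phi''=o(p)$ somewhere in $[t_0,3t_0]$, and $\phi'\ge2h(p)-o(p)$ somewhere in $[3t_0,4t_0]$. If $N'''\ge0$ on $[t_0,\infty)$, it follows that $\phi(1)\ge(1-4t_0)(2h(p)-o(p))$. This exceeds $p$ for small $p$, a contradiction.
\end{remark}

\end{document}
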